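# Neumann boundary control problems with vanishing regularization: regularity and error estimates without structural assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** An elliptic linear-quadratic Neumann boundary control problem with constant control bounds is studied as the regularization parameter $\nu$ tends to zero. The domain is a polygon with arbitrary angles and the desired state is smooth. No assumption on the active set and no source condition is made. We prove that the optimal control for $\nu=0$ has the Besov regularity of a step function; in particular, it belongs to $H^s(\Gamma)$ for all $s<1/2$. The regularized controls converge in $L^2(\Gamma)$ with every order below $1/6$. For an open set of desired states the limit control has unbounded variation and no order above $1/6$ holds. The variational discretization with cubic elements on graded meshes and the parameter $\max(\nu,h^3)$ approximates the control with every order below $1/2$, uniformly for $\nu\in[0,1]$.

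**Keywords:** boundary control, control constraints, singular arcs, Tikhonov regularization, a priori error estimates, mesh grading, variational discretization

## 1 Introduction

We study the family of optimal control problems

$$\min_{u\in U_{ad}}\ \frac12\|Su-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Gamma)},\qquad 0\le\nu\le1, \tag{1.1}$$

where $y=Su$ is the weak solution of

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma, \tag{1.2}$$

and $U_{ad}:=\{u\in L^2(\Gamma):a\le u\le b\text{ a.e.}\}$ with real numbers $a<b$. Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with boundary $\Gamma$, open sides $\Gamma_j$, corners $x^{(j)}$ and inner angles $\omega_j\in(0,2\pi)$. The optimal control, state and adjoint state are denoted by $\bar u_\nu$, $\bar y_\nu$ and $\bar p_\nu$.

For fixed $\nu>0$ the discretization of (1.1) is well understood. Apel, Pfefferer and Rösch obtained the error bound $ch^{3/2}$ for the control on graded meshes [1] and later improved it to $ch^2|\ln h|^{3/2}$ [2]. Pfefferer and Vexler [17] treat convex polyhedra. These estimates rest on the projection formula, which transfers the regularity of the adjoint state to the control, and their constants blow up as $\nu\to0$. However, $\nu$ is often chosen small precisely because one wants to solve the problem with $\nu=0$. Then the projection formula is lost, and the optimality condition gives no direct information on the control where the adjoint state vanishes.

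The literature deals with this by making assumptions on the unknown solution. Neubauer [16] uses a source condition. G. and D. Wachsmuth [20] and Deckelnick and Hinze [9] assume a bound such as $\operatorname{meas}\{|\bar p_0|\le t\}\le ct^\kappa$, which forces a bang-bang control. Combinations of both conditions are analyzed in [19] and by von Daniels [8]. Without such hypotheses the general theory gives $\bar u_\nu\to\bar u_0$ with no rate, and $\|\bar y_\nu-\bar y_0\|_{L^2(\Omega)}=o(\nu^{1/2})$; see [8, Theorem 6].

We show that no such hypothesis is needed for (1.1) if $y_d$ is smooth (Assumption 2.1). For every $\varepsilon>0$ we prove

$$\bar u_0\in H^{1/2-\varepsilon}(\Gamma),\qquad \|\bar u_\nu-\bar u_0\|_{L^2(\Gamma)}\le c\nu^{1/6-\varepsilon},\qquad \|\bar y_\nu-\bar y_0\|_{L^2(\Omega)}\le c\nu^{2/3-\varepsilon}.$$

The exponents $1/2$ and $1/6$ cannot be increased on an open set of desired states. As a consequence of the upper bounds we obtain finite element error estimates for the control which are uniform in $\nu\in[0,1]$, provided the discrete problem is regularized with a suitable power of $h$ when $\nu$ is very small. Some smoothness of $y_d$ is indispensable, since every $u\in U_{ad}$ is optimal for $\nu=0$ and $y_d=Su$.

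The main step is a bound on the number of intervals on which $|\bar p_0|$ is not tiny. On a side, $\bar p_0''$ is essentially the logarithmic potential of $\bar u_0$. The control bounds force this potential to be almost concave or almost convex between consecutive zeros of $\bar p_0$, with few exceptions. This in turn makes the slopes at consecutive zeros grow geometrically, so there cannot be many of them.

Several ingredients have classical origins. Lemma 4.1 uses the sign of divided differences of Pick functions, see [11]. The growth of slopes is modelled on the behaviour of cubic null splines [4], and the regularization error is estimated with an approximate source condition in the sense of Hofmann [14]. Our example exhibits Fuller's chattering phenomenon [21]; for a parabolic example with infinitely many switching points see Christof [6]. Compactly supported solutions of fourth order problems were studied by Bernis [3]. A related biharmonic free boundary problem with superlinear boundary terms is treated by Danielli and Haj Ali [7].

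Section 2 contains the optimality conditions and a local representation of the adjoint state. The discretization and the main results are stated in Section 3. The zeros of the adjoint state are counted in Section 4, which leads to the regularity and the regularization error in Section 5. Section 6 treats the variational approach. The example and some remarks close the paper.

The letter $c$ stands for positive constants which may depend on the data and on fixed exponents, but never on $\nu$, $h$ or the scale parameter $\rho$.

## 2 First order optimality conditions and local regularity results

Let $r(x)$ be the distance of $x$ to the set of corners.

**Assumption 2.1.** *The function $y_d\in C(\bar\Omega)$ is infinitely differentiable up to the open sides, and $|D^\alpha y_d|\le c_\alpha r^{1/2-|\alpha|}$ for all $|\alpha|\ge1$.*

This covers $C^\infty(\bar\Omega)$ and the singular desired state used in the experiment of [1]. It implies $y_d\in C^{0,1/2}(\bar\Omega)$.

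For $g\in L^2(\Omega)$ let $Pg$ solve $-\Delta p+p=g$ in $\Omega$, $\partial_np=0$ on $\Gamma$. Then $S^*g=(Pg)_{|\Gamma}$. We use the known estimates [15, 5]

$$\|Su\|_{H^{3/2}(\Omega)}\le c\|u\|_{L^2(\Gamma)},\qquad\|Pg\|_{H^{3/2}(\Omega)}\le c\|g\|_{L^2(\Omega)} \tag{2.1}$$

and the embedding $H^{3/2}(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$.

Since $S$ is injective, (1.1) has a unique solution for every $\nu\ge0$. With $\bar p_\nu=P(\bar y_\nu-y_d)$ it is characterized by

$$(\bar p_\nu+\nu\bar u_\nu,u-\bar u_\nu)_{L^2(\Gamma)}\ge0\qquad\forall u\in U_{ad}. \tag{2.2}$$

For $\nu>0$ this means $\bar u_\nu=\Pi_{[a,b]}(-\bar p_\nu/\nu)$, where $\Pi_{[a,b]}$ is the pointwise projection. For $\nu=0$ it means

$$\bar u_0=a\ \text{ a.e. on }\{\bar p_0>0\},\qquad\bar u_0=b\ \text{ a.e. on }\{\bar p_0<0\}. \tag{2.3}$$

We work on one side at a time. It is identified with $(0,L)\times\{0\}$ so that $\Omega$ lies locally above it. Controls are extended from $(0,L)$ to $\mathbb R$ by zero. Recall that $u\in H^s(\Gamma)$, $0\le s<1/2$, holds if and only if these extensions belong to $H^s(\mathbb R)$ for all sides. We set

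$$d(x):=\min(x,L-x),\qquad \mathcal Vv(x):=\frac1{2\pi}\int_0^L\ln|x-t|\,v(t)\,dt .$$

We fix $\kappa>0$ such that, for all $x\in(0,L)$, the disc of radius $2\kappa d(x)$ around $(x,0)$ meets $\Omega$ in a half-disc and meets no other side.

**Lemma 2.2.** *Let Assumption 2.1 hold. Let $u\in U_{ad}$, $w=\mathcal Vu$, and let $p$ be the restriction of $P(Su-y_d)$ to $(0,L)$. Then $p\in C^{2,\alpha}_{loc}(0,L)$ for all $\alpha<1$. There are numbers $\alpha_0=1,\alpha_1,\alpha_2,\dots$ such that, in the sense of distributions,*

$$p^{(2k+2)}=\sum_{i=0}^k\alpha_iw^{(2k-2i)}+g_k,\qquad|g_k|\le c_kd^{-2k-2},\qquad k\ge0. \tag{2.4}$$

*The constants do not depend on $u$. On a compact interval $\bar I\subset(0,L)$ the bounds for $\|p\|_{C^{2,\alpha}(\bar I)}$ and $g_1$ depend on $y_d$ only through $\|y_d\|_{L^\infty(\Omega)}+\|y_d\|_{C^3(U)}$, where $U$ is any fixed neighbourhood of $\bar I$ in $\bar\Omega$.*

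*Proof.* Let $K_0,K_1,I_1$ be the modified Bessel functions. For $x\in\mathbb R^2$ and $\xi=|x-(t,0)|$ define

$$y_1(x)=\frac1\pi\int_0^LK_0(\xi)u(t)\,dt,\qquad p_1(x)=\frac1{2\pi}\int_0^L\xi K_1(\xi)u(t)\,dt.$$

Both functions are bounded and even in $x_2$. In the upper half-plane they satisfy $-\Delta y_1+y_1=0$ and $-\Delta p_1+p_1=y_1$, with Neumann data $u$ and $0$.

On the half-discs above, $Su-y_1$ therefore solves the homogeneous equation, and $P(Su-y_d)-p_1$ solves the equation with right-hand side $Su-y_1-y_d$. Both have homogeneous Neumann data on the flat part, and both are bounded by (2.1). Scaled local Schauder estimates give $|(p-p_1)^{(k)}|\le c_kd^{-k}$ on $(0,L)$. For $k\le4$ they require only the stated norms of $y_d$.

For real $\xi$ the function $|\xi|K_1(|\xi|)-\xi I_1(\xi)\ln|\xi|$ is the restriction of an entire function, and $\xi I_1(\xi)=\xi^2/2+\xi^4/16+\cdots$ is even and entire. Hence the second derivative of $|\xi|K_1(|\xi|)$ is

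$$\sum_{i\ge0}\frac{\alpha_i}{(2i)!}\,\xi^{2i}\ln|\xi|+\text{an entire function},\qquad\alpha_0=1.$$

This gives the Hölder continuity of $p''$. The derivative of order $2i$ of $\xi^{2i}\ln|\xi|/(2i)!$ is $\ln|\xi|$ plus a constant. The sum of the terms with $i>k$ has a locally bounded derivative of order $2k$. This proves (2.4). □

In particular, $|p''|\le cd^{-2}$.

**Corollary 2.3.** *Let $k\ge1$ and $\gamma\in\{0,a,b\}$. Let $J\subset(0,L)$ be an interval with $|J|\le1$ on which $d\ge d_J>0$. Then there is a polynomial $Q$ of degree less than $2k$ with*

$$\|p''-\mathcal V(u-\gamma)-Q\|_{L^\infty(J)}\le c_k\big(\|p\|_{L^\infty(J)}+|J|^{2k}d_J^{-2k-2}\big). \tag{2.5}$$

*Proof.* The equations (2.4) of orders $0,\dots,k$ form a triangular system. Solving it gives

$$w^{(2k)}=p^{(2k+2)}+\sum_{i=1}^k\beta_ip^{(2k+2-2i)}+\tilde g,\qquad|\tilde g|\le c_kd^{-2k-2},$$

with constants $\beta_i$. Since $|(\mathcal V1)^{(2k)}|\le c_kd^{1-2k}$, we may replace $w$ by $\mathcal V(u-\gamma)$. Now integrate $2k$ times on $J$. The terms of the sum become $p$ and iterated integrals of $p$, which are bounded by $\|p\|_{L^\infty(J)}$. □

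## 3 Discretization and main results

We begin with the continuous problem. The Besov spaces $B^\sigma_{q,q}(\mathbb R)$, $0<q<\infty$, are defined by dyadic Fourier decomposition [18].

**Theorem 3.1.** *Let Assumption 2.1 hold. On every side, the extension of $\bar u_0$ by zero belongs to $B^\sigma_{q,q}(\mathbb R)$ for all $0<q<\infty$ and $\sigma<1/q$. In particular, $\bar u_0\in H^s(\Gamma)$ for all $s<1/2$.*

A step function belongs to $B^\sigma_{q,q}(\mathbb R)$ for exactly the same parameters.

**Theorem 3.2.** *Let Assumption 2.1 hold and let $0<s<1/2$. Then, for $0<\nu\le1$,*

$$\|\bar u_\nu-\bar u_0\|_{L^2(\Gamma)}\le c\nu^{s/3},\qquad\|\bar y_\nu-\bar y_0\|_{L^2(\Omega)}\le c\nu^{1/2+s/3}. \tag{3.1}$$

Both proofs are given in Section 5.

For the discretization we use the meshes of [1]. Let $\mathcal T_h$, $0<h\le1/2$, be conforming and shape-regular triangulations, and let $r_{T,j}$ be the distance of $T$ to $x^{(j)}$. With grading parameters $\mu_j\in(0,1]$ and fixed small radii $R_j$ we require

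$$h_T\sim h^{1/\mu_j}\ \text{ if }r_{T,j}=0,\qquad h_T\sim hr_{T,j}^{1-\mu_j}\ \text{ if }0<r_{T,j}\le R_j,$$

and $h_T\sim h$ for the remaining elements. The number of elements is of order $h^{-2}$. We set $\lambda_j=\pi/\omega_j>1/2$.

Let $S_h$ and $P_h$ be the Galerkin approximations of $S$ and $P$ with continuous Lagrange elements. Following Hinze [13], we do not discretize the control. For a parameter $\nu_h>0$ let $u_h^*$ solve

$$\min_{u\in U_{ad}}\ \frac12\|S_hu-y_d\|^2_{L^2(\Omega)}+\frac{\nu_h}2\|u\|^2_{L^2(\Gamma)}, \tag{3.2}$$

and put $y_h^*=S_hu_h^*$.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\varepsilon>0$. The following estimates hold for all $\nu\in[0,1]$, with constants independent of $\nu$ and $h$.*

*(i) For cubic elements, $\mu_j\le1/6$ and $\nu_h=\max(\nu,h^3)$,*

$$\|\bar u_\nu-u_h^*\|_{L^2(\Gamma)}\le ch^{1/2-\varepsilon}.$$

*If $\nu\le h^3$, then also $\|\bar y_\nu-y_h^*\|_{L^2(\Omega)}\le ch^{2-\varepsilon}$.*

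*(ii) For linear elements, $1/4<\mu_j<1/4+\lambda_j/2$ and $\nu_h=\max(\nu,h^{12/7})$,*

$$\|\bar u_\nu-u_h^*\|_{L^2(\Gamma)}\le ch^{2/7-\varepsilon}.$$

This is proved in Section 6. The last theorem, proved in Section 7, shows that the limiting exponents for the control in Theorems 3.1 and 3.2 are not caused by exceptional data.

**Theorem 3.4.** *For every polygon and all $a<b$ there is a nonempty set of desired states in $C^\infty(\bar\Omega)$, open with respect to the norm of $C^3(\bar\Omega)$, with the following properties. On one side, $\bar p_0$ vanishes on an interval and $\bar u_0$ has infinitely many jumps between $a$ and $b$. Thus $\bar u_0\notin BV(\Gamma)$ and $\bar u_0\notin H^{1/2}(\Gamma)$. Moreover,*

$$\limsup_{\nu\to0}\ \nu^{-\theta}\|\bar u_\nu-\bar u_0\|_{L^2(\Gamma)}=\infty\qquad\text{for every }\theta>1/6.$$

## 4 Results on the zeros of the adjoint state

A continuous function $W$ has a *dip* in an open interval $E$ if there are $x_1<x_2<x_3$ in $\bar E$ with $W(x_2)<\min(W(x_1),W(x_3))$. For $n\ge1$ and an open set $O$, let $\mathcal W_n(O)$ be the class of functions

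$$W(x)=\int_{\mathbb R}\ln|x-t|\,v(t)\,dt+Q(x).$$

Here $Q$ is a polynomial of degree at most $n$, and $v\ge0$ is bounded, has compact support and vanishes a.e. on $O$.

**Lemma 4.1.** *A function $W\in\mathcal W_n(O)$ has a dip in at most $n$ components of $O$.*

*Proof.* If $v=0$, then $W$ is a polynomial and the claim is clear. Otherwise suppose that there are dips in $n+1$ components. Then there are distinct points $x_0,\dots,x_n\in O$ with $W'(x_i)=0$ and $W''(x_i)\ge0$.

Put $\omega(t)=\prod_i(t-x_i)$. The divided difference with the double nodes $x_0,x_0,\dots,x_n,x_n$ has the form

$$\mathcal DF=\sum_{i=0}^n\Big(A_iF(x_i)+\frac{F'(x_i)}{\omega'(x_i)^2}\Big)$$

with real numbers $A_i$. It annihilates polynomials of degree at most $2n$ and maps $x\mapsto(t-x)^{-1}$ to $\omega(t)^{-2}$. On $O$ we have $W'(x)=Q'(x)-\int v(t)(t-x)^{-1}dt$. Hence

$$0\le\mathcal DW'=-\int\frac{v(t)}{\omega(t)^2}\,dt<0,$$

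a contradiction. □

For a continuous function $p$ on an open interval $J$, the components of $\{x\in J:p(x)\ne0\}$ are called *arcs*. The next lemma is the central step of the paper.

**Lemma 4.2.** *Let $J$ be a bounded open interval, $\eta>0$, $A\ge2$, and $p\in C^2(\bar J)$ with $|p''|\le A\eta$. Assume that for both signs there is $W_\pm\in\mathcal W_n(\{x\in J:\pm p(x)>0\})$ with*

$$|\pm p''-W_\pm|\le\eta\quad\text{on }J.$$

*Then at most $cn(\ln A)^2$ arcs satisfy $\sup|p|>58\,\eta|J|^2$. Here $c$ is an absolute constant.*

*Proof.* By scaling we assume $J=(0,1)$ and $\eta=1$. Then $|W_\pm|\le2A$. With a small absolute constant $\delta>0$, fixed below, set

$$\Sigma=\{0\}\cup\{\pm(1+\delta)^i:0\le i\le i_0\},$$

where $i_0$ is minimal with $(1+\delta)^{i_0}\ge16A^2$. We call an arc on which $\pm p>0$ *regular* if its closure lies in $J$ and none of the functions $W_\pm(x)-\sigma x$, $\sigma\in\Sigma$, has a dip in it. By Lemma 4.1 there are at most $cn\ln A$ irregular arcs.

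*Step 1. Every regular arc has an end $z$ with $|p'(z)|\ge\sup|p|-1$, the supremum being taken over the arc.*

Let $p>0$ on the arc and write $W=W_+$. At a maximum point $x^*$ we have $p''(x^*)\le0$, so $W(x^*)\le1$. Since $W$ has no dip, $W\le1$ holds between $x^*$ and one of the ends, say $z$. There $p''\le2$, and Taylor's formula at $z$ gives the claim. Negative arcs are treated in the same way.

*Step 2. Let a regular arc have the ends $z,z'$, and let $\epsilon_0$ be the sign of $p$ on it. If $\epsilon_0p''(z)\ge0$, then*

$$|p'(z')|\ge\tfrac74|p'(z)|-14. \tag{4.1}$$

By symmetry we assume $p>0$ and $z'=z+\ell$ with $\ell>0$. Put $f(t)=\ell p''(z+t\ell)$, $s_0=p'(z)\ge0$ and $s_1=-p'(z')\ge0$. Since $p(z)=p(z')=0$,

$$s_0=-\int_0^1(1-t)f\,dt,\qquad s_1-2s_0=\int_0^1(2-3t)f\,dt. \tag{4.2}$$

For $0<t\le1$ consider the slope

$$\phi(t)=\frac{W(z+t\ell)-W(z)}{t\ell}.$$

Let $\psi(t)$ be the largest element of $\Sigma$ not exceeding $\phi(t)$, or $\min\Sigma$ if there is none. Then $\psi$ is nonincreasing. Indeed, if $t<t'$ and $\psi(t)<\psi(t')=\sigma$, then $\phi(t)<\sigma\le\phi(t')$. So $W-\sigma x$ has a dip at the points $z$, $z+t\ell$, $z+t'\ell$.

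Where $|\phi|\le\max\Sigma$, we have $|\phi-\psi|\le\delta|\psi|+1$. Elsewhere $t\ell|\phi-\psi|\le t\ell|\phi|\le4A$, and this case occurs only for $t\ell\le1/(4A)$. With $\chi=\ell^2\psi$ we can therefore write

$$f(t)=f(0)+t\chi(t)+e(t),\qquad E:=\|e\|_{L^1(0,1)}\le\delta R+4,\qquad R:=\int_0^1t|\chi|\,dt. \tag{4.3}$$

Let $\chi_0=\chi(2/3)$. Since $\int_0^1t(2-3t)\,dt=0$ and $\chi$ is nonincreasing,

$$D:=\int_0^1t(2-3t)\chi\,dt=\int_0^1t\,|2-3t|\,|\chi-\chi_0|\,dt\ge0.$$

Thus (4.2) yields

$$2s_0+\tfrac12f(0)+D\le s_1+2E. \tag{4.4}$$

All terms on the left are nonnegative.

The function $|\chi-\chi_0|$ is nonincreasing on $(0,2/3)$ and nondecreasing on $(2/3,1)$. Its integral over $(1/2,5/6)$ is therefore bounded by a multiple of its integral over $(1/3,1/2)\cup(5/6,1)$. Hence $\int_0^1t|\chi-\chi_0|\,dt\le cD$. The first identity in (4.2) now gives $|\chi_0|\le c(s_0+f(0)+D+E)$. Together with (4.4) we get $R\le c(s_1+E)$, where $c$ does not depend on $\delta$.

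We fix $\delta$ so small that (4.3) implies $E\le s_1/14+8$. Then (4.4) gives $2s_0\le\frac87s_1+16$, which is (4.1).

*Step 3. Counting.* We may assume that there is a regular arc. Then $p'$ has a zero, so $|p'|\le A$.

Call a zero $z\in J$ *steep* if $|p'(z)|\ge56$. It is the common end of two arcs with opposite signs, and on at least one of them $\epsilon_0p''(z)\ge0$. If this arc is regular, we pass to its other end. By (4.1) this end is steep, and $|p'|$ has grown at least by the factor $3/2$.

We repeat this step. Since the slopes increase, we never turn back. After at most $c\ln A$ steps through consecutive zeros we reach an end of an irregular arc. Hence there are at most $cn(\ln A)^2$ steep zeros. By Step 1, every regular arc with $\sup|p|>58$ has a steep end, and the lemma follows. □

We apply the lemma repeatedly in order to remove the first term on the right of (2.5). From now on $u=\bar u_0$, $p=\bar p_0$ and $w=\mathcal Vu$ on the side $(0,L)$.

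**Lemma 4.3.** *Let $M\ge1$ and $\varepsilon>0$. There are $n\in\mathbb N$ and $c>0$ such that for all sufficiently small $\rho>0$ there is a set $X\subset[0,L]$ with $0,L\in X$ and $\#X\le c\rho^{-\varepsilon}$, for which every component $J$ of $(0,L)\setminus X$ is of one of the following types:*

*(a) $|J|\le\rho$;*

*(b) $p$ has no zero in $J$;*

*(c) on $J$ we have $d\ge\rho$ and $|p|+|w-p''-Q|\le c\rho^M$, with a polynomial $Q$ of degree at most $n$.*

*Proof.* Put $\vartheta=\rho^{\varepsilon/2}$, choose an integer $k\ge(M+2)/\varepsilon$, and let $n=2k$. The intervals $(0,\rho)$ and $(L-\rho,L)$ are of type (a). We divide the rest into at most $c\vartheta^{-1}|\ln\rho|$ intervals $J$ with $|J|\le\vartheta\inf_Jd$.

Let $J$ be any subinterval of one of these. The right-hand side of (2.5) is at most

$$\eta:=2c_k\max\big(\|p\|_{L^\infty(J)},\rho^M\big),$$

because $\vartheta^{2k}\rho^{-2}\le\rho^M$. By (2.3), the function $u-a\ge0$ vanishes where $p>0$, and $b-u\ge0$ vanishes where $p<0$. So (2.5) with $\gamma=a$ and $\gamma=b$ provides the functions $W_\pm$ of Lemma 4.2. Since $|p''|\le c\rho^{-2}$, we can take $A=\rho^{-M-3}$.

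We cut $J$ at the ends of the arcs counted in Lemma 4.2. This produces at most $c|\ln\rho|^2$ intervals $J'$. Each of them is of type (b) or satisfies, for small $\rho$,

$$\|p\|_{L^\infty(J')}\le58\,\eta|J|^2\le\vartheta\max\big(\|p\|_{L^\infty(J)},\rho^M\big).$$

We repeat the construction on the intervals of the second kind. Since $p$ is bounded, after $2k$ generations the remaining intervals satisfy $|p|\le c\rho^M$. By (2.5) with $\gamma=0$ they are of type (c). The total number of intervals is at most $c\vartheta^{-1}|\ln\rho|^{4k+1}\le c\rho^{-\varepsilon}$. □

The corners enter this argument only through the bounds in (2.4). No expansion into singular functions is needed.

## 5 Regularity of the limit control and proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $\psi$ be a Schwartz function whose Fourier transform has compact support in $\mathbb R\setminus\{0\}$, and put $\psi_\rho=\rho^{-1}\psi(\cdot/\rho)$. Since $u$ is bounded with compact support, its convolution with any Schwartz function lies in $L^q(\mathbb R)$. It therefore suffices to prove, for every $\varepsilon\in(0,1)$ and all small $\rho$,

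$$\int_{\mathbb R}|\psi_\rho*u|^q\,dx\le c\rho^{1-2\varepsilon}. \tag{5.1}$$

Take $X$ from Lemma 4.3 with $M=3+1/q$, and let $R=\rho^{1-\varepsilon}$. The points with $\operatorname{dist}(x,X)<R$ contribute at most $cR\,\#X\le c\rho^{1-2\varepsilon}$. They cover all intervals of type (a).

Now let $\operatorname{dist}(x,X)\ge R$. If $x\notin[0,L]$ or $x$ lies in an interval of type (b), then $u$ is constant on the component of $\mathbb R\setminus X$ containing $x$. As $\psi$ has mean zero,

$$|\psi_\rho*u(x)|\le c_K\big(\rho/\operatorname{dist}(x,X)\big)^K\qquad\text{for every }K.$$

These points again contribute at most $cR\,\#X$.

Finally, let $x$ lie in an interval of type (c). Define the Schwartz function $\tilde\psi$ by the Fourier transform $-2|\xi|\hat\psi(\xi)$. All its moments vanish. Since $\hat w=-\hat u/(2|\xi|)$ for $\xi\ne0$,

$$\rho\,\psi_\rho*u=\tilde\psi_\rho*w=\tilde\psi_\rho*(w-Q).$$

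Let $\zeta$ be a cut-off function on the scale $R$ which is supported in $(x-R,x+R)$ and equals one for $|t-x|\le R/2$. On its support $w-Q=p''+O(\rho^M)$ and $p=O(\rho^M)$. Two integrations by parts give

$$|\tilde\psi_\rho*(\zeta(w-Q))(x)|\le c\rho^{M-2}.$$

On $(x-R,x+R)$ we have $|Q|\le c\rho^{-2}$. As $w$ grows only logarithmically, it follows that

$$|w(t)-Q(t)|\le c\rho^{-2}(|t-x|/R)^n\qquad\text{for }|t-x|\ge R/2.$$

The decay of $\tilde\psi$ bounds the term with $1-\zeta$ by $c_K\rho^{-2}(\rho/R)^K$ for every $K$. For large $K$ we obtain $|\psi_\rho*u(x)|\le c\rho^{M-3}=c\rho^{1/q}$. This proves (5.1). □

Next we convert this regularity into an approximate source condition.

**Lemma 5.1.** *Let $0<s<1/2$ and $0<\rho\le1$. There is $g\in L^2(\Omega)$ with*

$$\|\bar u_0-S^*g\|_{L^2(\Gamma)}\le c\rho^s,\qquad\|g\|_{L^2(\Omega)}\le c\rho^{s-3/2}.$$

*Proof.* By linearity we may treat one side. Let $\rho_i=2^{-i}$. Let $f_i$ be the convolution of $u\,1_{\{d>2\rho_i\}}$ with a standard mollifier of radius $\rho_i$. Then $f_i$ is supported in $\{d\ge\rho_i\}$ and vanishes for $i\le i_*$, with a fixed $i_*\le0$. Since $u\in H^s(\mathbb R)\cap L^\infty(\mathbb R)$, the functions $f_i$ and $\varphi_i=f_i-f_{i-1}$ satisfy

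$$\|u-f_i\|_{L^2}\le c\rho_i^s,\qquad\|\varphi_i^{(k)}\|_{L^2}\le c\rho_i^{s-k},\quad k=0,1,2.$$

Choose $m\ge0$ with $\rho_m\le\rho<2\rho_m$. Let $\zeta\in C^\infty([0,\infty))$ equal one near $0$ and vanish on $[1,\infty)$. We set

$$\Phi(x_1,x_2)=\sum_{i_*<i\le m}\varphi_i(x_1)\,\zeta\Big(\frac{x_2}{\kappa\rho_i}\Big)\qquad\text{for }x_2\ge0,$$

and $\Phi=0$ in the rest of $\Omega$. By the choice of $\kappa$, the function $\Phi$ belongs to $C^\infty(\bar\Omega)$ and vanishes near the other sides. It has the trace $f_m$ and satisfies $\partial_n\Phi=0$. The $i$-th term has $H^2(\Omega)$-norm at most $c\rho_i^{s-3/2}$. Thus $g=-\Delta\Phi+\Phi$ satisfies $Pg=\Phi$ and both estimates. □

*Proof of Theorem 3.2.* Let $e=\bar u_\nu-\bar u_0$. We add the inequalities (2.2) for $\nu$ and for $0$, each tested with the other solution, and use Lemma 5.1:

$$\nu\|e\|^2_{L^2(\Gamma)}+\|Se\|^2_{L^2(\Omega)}\le-\nu(\bar u_0,e)_{L^2(\Gamma)}\le c\nu\big(\rho^s\|e\|_{L^2(\Gamma)}+\rho^{s-3/2}\|Se\|_{L^2(\Omega)}\big).$$

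By Young's inequality the left-hand side is at most $c(\nu\rho^{2s}+\nu^2\rho^{2s-3})$. The choice $\rho=\nu^{1/3}$ gives (3.1). □

## 6 Variational approach

The first lemma is the standard estimate of [13], with the dependence on the parameter made explicit.

**Lemma 6.1.** *Let $\tau=\nu_h$ and*

$$\eta_y=\|(S-S_h)\bar u_\tau\|_{L^2(\Omega)},\qquad\eta_p=\|(S^*-S_h^*)(\bar y_\tau-y_d)\|_{L^2(\Gamma)}.$$

*Then*

$$\tau\|\bar u_\tau-u_h^*\|^2_{L^2(\Gamma)}+\|\bar y_\tau-y_h^*\|^2_{L^2(\Omega)}\le\tau^{-1}\eta_p^2+\eta_y^2. \tag{6.1}$$

*Proof.* For $e=u_h^*-\bar u_\tau$ the two variational inequalities give

$$\tau\|e\|^2_{L^2(\Gamma)}\le\eta_p\|e\|_{L^2(\Gamma)}+(\bar y_\tau-y_h^*,S_he)_{L^2(\Omega)}.$$

Insert $S_he=y_h^*-\bar y_\tau+(S-S_h)\bar u_\tau$ and apply Young's inequality. □

For $\mu_j<\lambda_j$ and linear elements it is known [1, Lemma 4.1] that

$$\|(P-P_h)g\|_{H^1(\Omega)}\le ch\|g\|_{L^2(\Omega)}.$$

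By Céa's lemma this also holds for cubic elements. The Aubin–Nitsche argument and the multiplicative trace inequality then show that every Galerkin error $e_h$ satisfies

$$\|e_h\|_{L^2(\Omega)}\le ch\|e_h\|_{H^1(\Omega)},\qquad\|e_h\|_{L^2(\Gamma)}\le ch^{1/2}\|e_h\|_{H^1(\Omega)}. \tag{6.2}$$

**Lemma 6.2.** *For cubic elements, $\mu_j\le1/6$ and $0\le t<1/2$,*

$$\begin{aligned}\|(S-S_h)u\|_{L^2(\Omega)}&\le ch^{3/2+t}\|u\|_{H^t(\Gamma)},\\ \|(S^*-S_h^*)Su\|_{L^2(\Gamma)}&\le ch^{3+t}\|u\|_{H^t(\Gamma)},\\ \|(S^*-S_h^*)y_d\|_{L^2(\Gamma)}&\le ch^{3+t}.\end{aligned}$$

*Proof.* Let $\|u\|_{H^t(\Gamma)}\le1$. We consider $v=Su$ with $\sigma=3/2+t$, and $v=PSu$ or $v=Py_d$ with $\sigma=7/2+t$. By Céa's lemma and (6.2) it suffices to show

$$\|v-I_hv\|_{H^1(\Omega)}\le ch^{\sigma-1}$$

for the Lagrange interpolant $I_hv$. Away from the corners $v\in H^\sigma$ by local regularity, and the fractional interpolation estimates of [12] apply.

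Consider an annular sector at distance comparable to $\rho\ge h^{1/\mu_j}$ from $x^{(j)}$, and rescale it to unit size. By (2.1), $v-v(x^{(j)})$ is of order $\rho^{1/2}$ there. The rescaled Neumann datum of $Su$ has $H^t$-norm at most $c\rho^{1/2}$, and the rescaled right-hand sides carry a factor $\rho^2$. We apply local regularity at the straight sides, first to $Su$ and then to the other two functions. It bounds the $H^\sigma$-norm of the rescaled function $v-v(x^{(j)})$ by $c\rho^{1/2}$.

The rescaled mesh size is at most $ch\rho^{-\mu_j}$. So the interpolation error in $H^1$ on the sector is at most

$$ch^{\sigma-1}\rho^{1/2-\mu_j(\sigma-1)}.$$

Since $\mu_j(\sigma-1)<1/2$, these bounds are summable over dyadic $\rho$. The remaining elements have diameter at most $ch^{1/\mu_j}$. By (2.1) they contribute at most $ch^{1/(2\mu_j)}\le ch^3$. □

*Proof of Theorem 3.3.* Fix $s<1/2$ close to $1/2$ and write $\tau=\nu_h$. If $\tau=\nu$, then $\bar u_\tau=\bar u_\nu$. Otherwise Theorem 3.2 gives

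$$\|\bar u_\nu-\bar u_\tau\|_{L^2(\Gamma)}\le c\tau^{s/3},\qquad\|\bar y_\nu-\bar y_\tau\|_{L^2(\Omega)}\le c\tau^{1/2+s/3}. \tag{6.3}$$

(i) Put $\rho=\tau^{1/3}\ge h$ and split $\bar u_\tau=\bar u_0+(\bar u_\tau-\bar u_0)$. We apply Lemma 6.2 with $t=s$ to $\bar u_0$ and $y_d$, using Theorem 3.1. We apply it with $t=0$ to the second summand, using Theorem 3.2. This gives $\eta_y\le ch^{3/2}\rho^s$ and $\eta_p\le ch^3\rho^s$. By (6.1),

$$\|\bar u_\tau-u_h^*\|_{L^2(\Gamma)}\le c\big(h^3\rho^{s-3}+h^{3/2}\rho^{s-3/2}\big)\le ch^s.$$

For $\rho=h$, (6.1) also gives $\|\bar y_\tau-y_h^*\|_{L^2(\Omega)}\le ch^{3/2+s}$. Together with (6.3) this proves (i).

(ii) For the stated grading, [2, Theorem 3.2] asserts

$$\|(P-P_h)g\|_{L^2(\Gamma)}\le ch^2|\ln h|^{3/2}\|g\|_{C^{0,1/2}(\bar\Omega)}.$$

By (2.1) we get $\eta_p\le ch^2|\ln h|^{3/2}$, uniformly in $\tau$.

Since $1/4+\lambda_j/2<\lambda_j$, (6.2) applies and shows that $S^*-S_h^*$ has norm at most $ch^{3/2}$. The same holds for its adjoint, so $\eta_y\le ch^{3/2}$. For $\tau\ge h^{12/7}$, (6.1) yields

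$$\|\bar u_\tau-u_h^*\|_{L^2(\Gamma)}\le ch^{2/7}|\ln h|^{3/2}.$$

If $\nu<\tau$, the first term in (6.3) is at most $ch^{4s/7}$. This proves (ii). □

## 7 Example and concluding remarks

The example for Theorem 3.4 rests on an exact version of Step 2 in Lemma 4.2.

**Lemma 7.1.** *Let $J$ be a bounded open interval and $p\in C^2(\bar J)$, and assume*

$$\operatorname{sign}(p)\,p''''\le-1\quad\text{on every arc.} \tag{7.1}$$

*Let $z\in J$ be an end of an arc $E$ with $\operatorname{sign}(p_{|E})\,p''(z)\ge0$. Then a chain of finitely many consecutive arcs, starting with $E$, leads from $z$ to $\partial J$. These arcs are separated by simple zeros, and $p''$ has a zero in the closure of each of them, except possibly the last.*

*Moreover, every point with $p\ne0$ has distance at most $c(\|p'\|_\infty^{1/3}+\|p''\|_\infty^{1/2})$ from $\partial J$.*

*Proof.* Suppose that the other end $z'$ of $E$ lies in $J$. We assume $p>0$ on $E$ and use the notation of (4.2). The function $f(t)+\ell^3t^2/2$ is concave and nonnegative at $0$. Its quotient by $t$ is therefore nonincreasing, and (4.2) gives

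$$|p'(z')|\ge2|p'(z)|+\ell^3/24.$$

Also $f(1)<0$, since otherwise $f>0$ on $(0,1)$, contradicting $s_0\ge0$. Thus $z'$ is a simple zero and the next arc satisfies the hypothesis at $z'$.

The slopes at least double in each step, so the chain is finite. Summing a geometric series bounds its length, without the last arc, by $c\|p'\|_\infty^{1/3}$. By (7.1), any single arc has length at most $4\|p''\|_\infty^{1/2}$.

Finally, if $\operatorname{sign}(p_{|E})\,p''(z)<0$ at an end $z\in J$ of an arc $E$, then $z$ is a simple zero and the neighbouring arc starts a chain. This gives the last assertion. □

*Proof of Theorem 3.4.* Fix an interval $I$ whose closure lies in an open side, and a neighbourhood $U$ of $\bar I$ in $\bar\Omega$ which stays away from the corners. Write

$$|||g|||=\|g\|_{L^\infty(\Omega)}+\|g\|_{C^3(U)}.$$

Let $u^\circ\equiv(a+b)/2$. For $u\in U_{ad}$ let $p_{u,g}$ be the trace of $P(Su-Su^\circ-g)$.

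*Step 1. A sign condition.* Let $|||g|||\le1$. By (2.4) with $k=1$, there is a constant $G$ such that on subintervals of $I$ where $u=a$,

$$p_{u,g}''''(x)\le G-\frac1{2\pi}\int_0^L\frac{u(t)-a}{(x-t)^2}\,dt.$$

On subintervals where $u=b$, the same bound holds for $-p_{u,g}''''$ with $b-u$ in place of $u-a$.

Since $S$ is injective, $\|S(u-u^\circ)\|_{L^2(\Omega)}\to0$ with $u\in U_{ad}$ implies $u\rightharpoonup u^\circ$. Both integrals then tend to infinity uniformly on $I$. To see this, replace $(x-t)^2$ by $(x-t)^2+\delta^2$, pass to the weak limit, and let $\delta\to0$.

Hence there is $\delta_0\in(0,1)$ such that

$$\|S(u-u^\circ)\|_{L^2(\Omega)}+|||g|||<\delta_0 \tag{7.2}$$

implies $p_{u,g}''''\le-1$ on subintervals of $I$ where $u=a$, and $p_{u,g}''''\ge1$ on subintervals where $u=b$.

The functions $p_{u,g}$ are bounded in $C^{2,1/2}(\bar I)$ by Lemma 2.2, and of order $\delta_0$ in $C(\bar I)$ by (2.1). Decreasing $\delta_0$, we make them so small in $C^2(\bar I)$ that the distance in Lemma 7.1 is less than $|I|/12$.

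*Step 2. Choice of the data.* Let $I_0$ be a short interval in the centre of $I$. Choose $\Phi\in C^\infty(\bar\Omega)$ with $\partial_n\Phi=0$ whose trace $\varphi$ is positive on $I_0$ and zero elsewhere. For $K>0$ put

$$y_d^K=Su^\circ-K(-\Delta\Phi+\Phi).$$

The optimal control $u_K$ for this desired state and $\nu=0$ minimizes

$$\tfrac12\|S(u-u^\circ)\|^2_{L^2(\Omega)}+K(\varphi,u-a)_{L^2(\Gamma)}.$$

Its adjoint state has the trace $p_{u_K,0}+K\varphi$. We compare with the control which equals $a$ on $I_0$ and $u^\circ$ elsewhere. This shows that the minimum is at most $c|I_0|$. Fix $|I_0|<|I|/2$ so small that $\|S(u_K-u^\circ)\|_{L^2(\Omega)}\le\delta_0/2$ for all $K$.

We claim that for some $K$ the function $p_{u_K,0}$ does not vanish identically on $I\setminus\bar I_0$. Otherwise let $u_\infty$ be a weak accumulation point of $u_K$ as $K\to\infty$. Then $u_\infty=a$ on $I_0$, and $p_{u_\infty,0}=0$ on $I\setminus I_0$. By Step 1, $p_{u_\infty,0}''$ is strictly concave on $I_0$. It vanishes at both ends and is therefore positive in $I_0$. This is impossible, because $p_{u_\infty,0}'$ also vanishes at both ends.

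Fix such a $K$ and a component $J$ of $I\setminus\bar I_0$ on which $p_{u_K,0}\not\equiv0$. Consider $y_d=y_d^K+g$ with small $|||g|||$. The optimal state is a projection of $y_d$ onto a convex set, so it moves by at most $\|g\|_{L^2(\Omega)}$. Hence (7.2) holds for $u=\bar u_0$, and $p:=\bar p_0=p_{\bar u_0,g}$ does not vanish identically on $J$. By (2.3) it satisfies (7.1). By Lemma 7.1 it vanishes on the middle third of $J$.

The function $Su^\circ$ is continuous, and smooth away from the corners. Making it constant near each corner gives a desired state in $C^\infty(\bar\Omega)$ with arbitrarily small $|||g|||$. A $C^3(\bar\Omega)$-neighbourhood of it is the required set.

*Step 3. Infinitely many jumps.* Let $x_0\in J$ be an end of the maximal interval on which $p=0$ and which contains the middle third. By symmetry we assume that it is the right end.

The point $x_0$ is not the left end of an arc. Suppose, say, that $p>0$ directly to its right. There $p''$ is concave, with $p''(x_0)=0$, and it takes positive values. So $p''(x_0+t)\ge ct$ for small $t>0$, whereas $p''(x_0-t)=0$. By (2.4), $(p''-w)''$ is bounded near $x_0$, where $w=\mathcal V\bar u_0$. Therefore

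$$\frac1\pi\int_0^\infty\frac{w(x_0+t)+w(x_0-t)-2w(x_0)}{t^2+\delta^2}\,dt\to\infty\qquad\text{as }\delta\to0.$$

By Poisson's formula this expression equals

$$\frac1{2\pi\delta}\int_0^L\ln\frac{|x_0+i\delta-t|}{|x_0-t|}\,\bar u_0(t)\,dt,$$

which is bounded by $\frac12\|\bar u_0\|_{L^\infty(\Gamma)}$. This is a contradiction.

Thus infinitely many arcs accumulate at $x_0$ from the right. Each of them satisfies the hypothesis of Lemma 7.1 at its left end. Otherwise its left neighbour would start a chain across the interval where $p=0$. Consequently the zeros to the right of $x_0$ are simple and form a sequence decreasing to $x_0$. At each of them $\bar u_0$ jumps between $a$ and $b$.

*Step 4. The lower bound.* Let $z$ be one of these zeros, close to $x_0$, and let $\ell$ be the length of the shorter adjacent arc. Each of $p$, $p'$ and $p''$ has a zero in the closure of this arc. Since $p''\in C^{0,1-\varepsilon}(\bar I)$, we get $|p|\le c\ell^{3-\varepsilon}$ on $(z-\ell,z+\ell)$.

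The projection formula reads

$$\bar u_\nu=\Pi_{[a,b]}(-p/\nu-\Psi),\qquad\Psi=\nu^{-1}S^*(\bar y_\nu-\bar y_0).$$

Local $H^2$-regularity and Theorem 3.2 give $\|\Psi\|_{C^{0,1-\varepsilon}(\bar I)}\le c\nu^{-1/3-\varepsilon}$.

Fix $\gamma\in(0,1)$ and $\varepsilon<\gamma/12$, and take $\nu=\ell^{3-\gamma}$. The oscillation of $\bar u_\nu$ on $(z-\ell,z+\ell)$ is at most

$$c\big(\ell^{\gamma-\varepsilon}+\ell^{\gamma/3-4\varepsilon}\big),$$

which tends to zero as $z\to x_0$. On the other hand, $\bar u_0$ equals $a$ on one half of this interval and $b$ on the other. Hence

$$\|\bar u_\nu-\bar u_0\|_{L^2(\Gamma)}\ge c\ell^{1/2}=c\nu^{1/(6-2\gamma)}$$

along a sequence $\nu\to0$. Since $\gamma>0$ is arbitrarily small, the theorem follows. □

The analysis of the postprocessing approach in [1] assumes that the boundary edges containing kinks of the control have total length $O(h)$. This is usually justified by the expectation that there are only a few kinks. For the data of Theorem 3.4 the number of active intervals of $\bar u_\nu$ tends to infinity as $\nu\to0$, because $\bar p_\nu\to\bar p_0$ uniformly. So this justification is not uniform in $\nu$, even for smooth data.

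Theorem 3.1 also shows what boundary meshes adapted to the solution can achieve. Taking $1/q=\sigma+1/2$ and using the Jackson estimate for free-knot splines [10], one finds that $\bar u_0$ can be approximated in $L^2(\Gamma)$ by piecewise polynomials of degree $k$ on $N$ intervals with error $O(N^{-k-1+\varepsilon})$. This holds for every $k$, in spite of corners, singular arcs and infinitely many jumps.

Some questions remain open. We do not know whether the loss of $\varepsilon$ in the order $1/6$ can be avoided. The order $1/2$ in Theorem 3.3 is the order with which piecewise polynomials approximate a jump that the mesh does not resolve, but we have not proved lower bounds for the schemes themselves, and the grading $\mu_j\le1/6$ is not optimized. Finally, Section 4 uses that the boundary is one-dimensional, so polyhedral domains require a different argument.
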